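\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gV}{\mathcal{V}}
\DeclareMathOperator{\spn}{span}

\title{Committed Couples With Independent Prices:\\ Limits to Revealed Preference Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how much price variation can reveal about consumption within couples who need mutual consent to divorce. We assume that incomes are given, that the prices of a private good are independent across potential matches, and that the observed matching and household bundles do not change when unrealized matches become more expensive. The last condition holds for pairwise stable outcomes under transferable utility. When prices are uniform on a common interval, the probability that a person is committed and has revealed preference bounds of relative width below $\delta$ is at most $\delta$, for every market size and every spread of prices. When prices share a log-concave distribution, the relative width cannot shrink faster than $1/\log N$, where $N$ is the number of potential matches. Both bounds are asymptotically attained, constants included. We also study the usual adjustment by stability indices. Applied to fixed data with independently drawn prices, it almost surely leaves a single value for the joint consumption of every potential match whose income it lowers. Tight bounds obtained in this way need not carry any information about the true allocation.
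\end{abstract}

\section{Introduction}

Surveys usually record what a household buys but not which member consumes it. The collective model of \citet{chiappori1988} and the marriage market of \citet{becker1973} together suggest a way around this gap: a spouse who received too little would have left. \citet{cherchye2017} turned this idea into revealed preference bounds on individual consumption that need only one cross-section.

The argument is weaker when a couple is \emph{committed}, so that neither spouse can leave without the other's consent. \citet{freer2025} characterize marital stability in this case. They prove that if private goods cost the same in all potential matches, stability with post-divorce transfers places no restriction on how a committed couple divides them. They then use simulations to ask whether price variation restores identification. Drawing counterfactual prices independently and uniformly from $[1-\alpha,1+\alpha]$, they obtain bounds that are close to a point already at $\alpha=1\%$. To our knowledge, their result for constant prices is the only lower bound available for this model. The simulations suggest that it describes a knife-edge case.

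This paper shows that the obstacle persists under independent price variation. We draw the prices first and let the market reach a stable outcome. We require the outcome to be \emph{regular}: it must not change when options that were turned down become more expensive. Under transferable utility this covers every way of selecting a pairwise stable allocation. Let $[L_i,U_i]$ be the identified interval for the consumption of individual $i$, and let $\omega_i=1-L_i/U_i$ be its relative width. With uniform prices we prove that
\[
\Pr(i\text{ is committed and }\omega_i<\delta)\le\delta\qquad\text{for all }\delta\in(0,1).
\]
The bound does not depend on $\alpha$, on incomes, or on the size of the market. It implies that when everyone belongs to a committed couple, the identified intervals keep more than one fifth of their naive width on average. For identically distributed prices with a log-concave distribution function, the relative width is of order at least $1/\log N$, where $N$ counts the potential matches. The same holds for log-normal prices with a fixed log-variance and bounded match-specific log-means. We construct markets that attain the uniform and the log-concave bound, with their constants.

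The reason is selection. Only outside options that come close to blocking can restrict a couple's consumption. For a committed couple, what matters is the variation in prices \emph{among those options}. A stable market makes an option competitive partly because it is cheap, and this compresses the variation that identification needs.

We then give a mechanism that produces tight bounds in simulations. The simulated data of \citet{freer2025} violate the stability conditions and are repaired by lowering outside incomes as little as possible. We prove that this repair almost surely pins down the joint consumption of every potential match whose income is lowered. In a one-good version of their design with many singles, it reports a point with high probability for every $\alpha>0$. The distribution of that point does not depend on the true allocation.

Two other literatures are related. First, the core of a large random assignment market is small under various conditions \citep{hassidim2014,kanoria2018}. Those results concern unilateral blocking. In one of our examples the bounds converge to a point under unilateral divorce and stay wide under mutual consent. Second, \citet{andrews2024} show that standard confidence sets for misspecified moment inequalities can be spuriously precise. Our result on stability indices is an exact, finite-market form of this concern. Our main proof uses a multiplicative variant of the isolation lemma of \citet{mulmuley1987}. It is close in spirit to the winner gap of \citet{beier2006} and the shifting argument of \citet{tashma2015}.

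Section~\ref{sec:model} sets out the model and shows that regular outcomes exist. Section~\ref{sec:limits} states the lower bounds and their sharpness. Section~\ref{sec:indices} studies stability indices, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Stable Marriage with Random Prices}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Marriage Market.}
There are finite sets $M$ of men and $W$ of women. An \emph{option} is a pair $\{m,w\}$, or a singleton $\{i\}$ that stands for staying single. There are $N=|M||W|+|M|+|W|$ options. A matching is a partition of $M\cup W$ into options. We call its options \emph{used} and all others \emph{unused}, and write $\sigma(i)$ for the spouse of a married individual $i$. An exogenous set $\gV$ lists the pairs who would need mutual consent to divorce. Individual $i$ is \emph{committed} if the used option containing $i$ is in $\gV$.

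\paragraph{Consumption and Budgets.}
There are finitely many private goods and finitely many (possibly no) public goods. We study the division of one private good, called good~1. Individual $j$ consumes $x_j$ of good~1, a vector $q_j$ of the other private goods, and the public bundle $Q_j$ of $j$'s household. Utilities are continuous, monotone and concave. Option $e$ has income $y_e>0$. It faces the price $p_e>0$ for good~1, and positive price vectors $\tilde p_e$ and $P_e$ for the other private goods and the public goods. Households exhaust their budgets.

\paragraph{Data.}
An \emph{outcome} is a matching together with the aggregate bundle of each household. The analyst observes the outcome, the set $\gV$, and the prices and incomes of all options.

\subsection{Identified Sets}

An allocation is in the \emph{core with transfers} if no coalition can improve on it by rematching and making payments between former spouses. A coalition that contains a committed individual must also contain the spouse. For each unused option $e$, put
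\[
a_e=p_e\sum_{j\in e}x_j+\tilde p_e\cdot\sum_{j\in e}q_j+P_e\cdot\max_{j\in e}Q_j-y_e,
\]
where the maximum is taken good by good. This is the amount by which the members of $e$ fall short of affording what they now consume. \citet[Theorem 2 and Proposition 3]{freer2025} characterize the data that can be rationalized by the core with transfers. Their condition, \emph{path monotonicity}, is the solvability of the following system in $(x,q,t)$:\footnote{Numbering follows the arXiv version. They write the public term with positive Lindahl prices that add up to $P_e$. Each Lindahl price occurs in one inequality only, and we replace the term by its supremum. This amounts to allowing Lindahl prices of zero. Our lower bound argument never alters this term.}
\begin{equation}\tag{PM}\label{PM}
\begin{aligned}
&x_j,\ q_j\text{ are non-negative and add up to the observed household bundles},\\
&t_j+t_{\sigma(j)}=0\text{ if $j$ is committed, and }t_j=0\text{ otherwise},\\
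&a_e\ge\textstyle\sum_{j\in e}t_j\text{ for every unused option }e.
\end{aligned}
\end{equation}
One can read $t_j$ as a settlement that $j$ would receive upon divorce.

Let $L_i$ and $U_i$ be the smallest and largest values of $x_i$ over the solutions of \eqref{PM}. The \emph{relative width} of these bounds is
\[
\omega_i=1-L_i/U_i,
\]
with $\omega_i=1$ if $U_i=0$.

An allocation is \emph{pairwise stable} if no individual or pair can block it, that is, if it is in the core when nobody is committed. Such an allocation solves \eqref{PM} with $t=0$, for every $\gV$. Indeed, if $a_e<0$, the members of $e$ could buy more of everything than they now consume.

\subsection{Regular Rules}

We fix preferences, incomes and the prices of the other goods. The prices $p_e$ are independent random variables. Each has a continuous distribution function $F_e$, whose support in $(0,\infty)$ is an interval $I_e$. By conditioning, the fixed quantities may also be random, provided that they are independent of $p=(p_e)$.

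\begin{defn}
A \textbf{rule} assigns to each $p\in\prod_eI_e$, measurably, an outcome for which \eqref{PM} is solvable at $p$. It is \textbf{regular for $i$} if raising the prices of unused options that contain $i$, with all other prices fixed, never changes the outcome. It is \textbf{regular} if it is regular for everyone.
\end{defn}

Regularity is a form of independence of irrelevant alternatives. It concerns only the observed outcome. The division of consumption within a household may respond to outside options in any way.

We say that utility is \emph{transferable} if, after increasing transformations of the utility functions, the following holds for every option $e$. The largest total utility $S_e(p_e)$ of its members is strictly decreasing in $p_e$ and is attained at a unique aggregate bundle. If $e$ is a pair, this total can be divided in any way that gives each spouse at least the utility of being single. Markets with a single good are an example. So are markets with one private and one public good and utilities $\sqrt{xQ}$; see \citet{bergstrom1983} for the underlying class of preferences.

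\begin{prop}\label{prop:regular}
\begin{itemize}
\item[(i)] If utility is transferable, there is a regular rule such that, with probability one, every pairwise stable allocation has the outcome prescribed by that rule.
\item[(ii)] Suppose instead that utilities are non-negative and that, at all prices, each pair's Pareto frontier is a continuous, strictly decreasing curve joining the two axes. Then for each individual $i$ there is a rule that is regular for $i$ and always selects the outcome of a pairwise stable allocation.
\end{itemize}
\end{prop}

By part (i), under transferable utility our lower bounds hold however a pairwise stable allocation is selected. They also hold if committed couples later redivide their consumption, since this leaves the data unchanged. Part (ii) allows imperfectly transferable utility, with a rule that may depend on $i$. It shows that no further restriction on preferences can guarantee tight bounds at all stable outcomes.

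\section{Limits to Identification}\label{sec:limits}

The bounds rest on one operation. Take a unit of good~1 from a committed individual and give it to the spouse. Move $p_0$ units of the settlement in the same direction, where $p_0$ is a low reference price. The slack in each of the spouse's inequalities rises by $p_e-p_0$, and the slack in each of the individual's own inequalities falls by $p_e-p_0$. With constant prices equal to $p_0$ nothing changes, which is Corollary~2 of \citet{freer2025}. In general, we can move a fraction $\delta$ of the individual's consumption if the outcome would survive a cut of a fraction $\delta$ in the markups $p_e-p_0$ of his or her unused options. We show that it usually would.

\subsection{Uniform Prices}

\begin{thm}\label{thm:uniform}
Suppose that all supports $I_e$ have the same lower endpoint $p_0>0$ and that every $F_e$ is concave on $[p_0,\infty)$. This includes uniform prices on $[1-\alpha,1+\alpha]$ for any $\alpha\in(0,1)$. If the rule is regular for $i$, then
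\[
\Pr(i\text{ is committed and }\omega_i<\delta)\le\delta\qquad\text{for all }\delta\in(0,1).
\]
\end{thm}

For example, take a woman who is always in a committed couple. With probability at least one half, the upper bound on her consumption is at least twice the lower bound.

\citet{freer2025} measure identifying power by comparing the width $\Delta^s$ of a couple's stable bounds with the width $\Delta^n$ of its naive bounds. Here $\Delta^s=U_i-L_i$ for either spouse, and $\Delta^n$ is the couple's total consumption of good~1.

\begin{cor}\label{cor:width}
Let prices be as in Theorem~\ref{thm:uniform}, let the rule be regular, and suppose that committed couples always consume some of good~1. Let $C$ be the number of committed couples, and suppose $\mu=\E[C]/\max\{|M|,|W|\}$ is positive. Then
\[
\frac{1}{\E[C]}\,\E\Bigg[\sum_{\text{committed couples}}\frac{\Delta^s}{\Delta^n}\Bigg]\ \ge\ \int_0^1\frac{\mu v(1-v)}{1-\mu v(1-v)}\,dv\ \ge\ \frac{\mu}{6}.
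\]
If everyone is always committed, the integral equals $2\pi/(3\sqrt3)-1>0.209$.
\end{cor}

To see the role of commitment, consider one good, $|M|=|W|$, and uniform prices with $\alpha<1/3$. Let couples earn $y_m+y_w$ and singles earn $(1-3\alpha)y_i$. Everyone marries in a pairwise stable allocation. Without commitment, the inequalities for staying single already give every couple
\[
\frac{\Delta^s}{\Delta^n}\le1-\frac{(1-3\alpha)(1-\alpha)}{1+\alpha}\le5\alpha .
\]
If all couples are committed, the expected average of this ratio exceeds $0.209$, however small $\alpha$ is.

\subsection{Log-concave Prices}

Theorem~\ref{thm:uniform} uses a common price floor at which the densities are largest. We now assume only that each $F_e$ is log-concave. This is true of every distribution with a log-concave density, and of the log-normal distribution.

\begin{thm}\label{thm:log}
Suppose that every $F_e$ is log-concave and that the rule is regular for $i$. For all $p_0>0$ and $\delta\in(0,1)$,
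\begin{equation}\label{eq:log}
\Pr(i\text{ is committed and }\omega_i<\delta)\le1-\Big(\min_eF_e(p_0)\Big)^{\delta}\Big(1-\sum_eF_e(p_0)\Big).
\end{equation}
Consider a sequence of such markets with $N\to\infty$, in which either
\begin{itemize}
\item[(i)] prices are identically distributed, with a distribution that may depend on $N$, or
\item[(ii)] the $\log p_e$ are normal, with a fixed common variance and with means in a fixed bounded interval.
\end{itemize}
Then, for every $\tau>0$,
\begin{equation}\label{eq:asym}
\limsup_{N\to\infty}\ \Pr\Big(i\text{ is committed and }\omega_i<\frac{\tau}{\log N}\Big)\le1-e^{-\tau}.
\end{equation}
\end{thm}

In these cases, reaching relative width $\delta$ with a fixed positive probability requires a market whose size is exponential in $1/\delta$. The bound also has content at realistic sizes. In case (i), choose $F_e(p_0)=\delta/N$ in \eqref{eq:log}. With a million options, the probability that $i$ is committed and $\omega_i<1\%$ is then below $0.18$. Case (ii) allows systematic price differences, such as those between regions, on top of the idiosyncratic ones.

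\subsection{Sharpness}

Neither Theorem~\ref{thm:uniform} nor case (i) of \eqref{eq:asym} can be improved.

\begin{thm}\label{thm:sharp}
Fix $\alpha\in(0,1)$. For each statement below, there is a sequence of one-good markets with $N\to\infty$ in which it holds. In these markets prices are independent and identically distributed on $[1-\alpha,1+\alpha]$, the rule is that of Proposition~\ref{prop:regular}(i), and a woman $i$ is always married.
\begin{itemize}
\item[(i)] Prices are uniform. If all marriages are committed, $\omega_i$ converges in distribution to the uniform law on $[0,1]$. If none is, $\omega_i\to0$ in probability.
\item[(ii)] Prices have a log-concave density, which depends on $N$. If all marriages are committed, $\omega_i\log N$ converges in distribution to the exponential law with mean one.
\end{itemize}
\end{thm}

In the construction, the woman marries the suitor with whom she faces the lowest price, $p_{(1)}$. Let $p_{(2)}$ be the price with the runner-up, and let $p_*$ be the lowest price among her husband's other options. Under commitment, her relative width can be made as close as we like to
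\begin{equation}\label{eq:star}
\omega^*=\frac{p_{(2)}-p_{(1)}}{p_{(2)}-\min\{p_*,p_{(1)}\}}.
\end{equation}
More suitors make the numerator small, and without commitment this is enough for identification. With uniform prices, they make the denominator small at the same rate.

\paragraph{Remarks.}
First, the lower bounds also apply to an analyst who rules out post-divorce transfers. The corresponding condition, path consistency, is weaker than \eqref{PM} and gives wider bounds on the same data.

Second, \citet{freer2025} set the price in existing marriages to one. Suppose accordingly that some options have price one and the others have uniform prices on $[1-\alpha,1+\alpha]$. Let a marriage $e_0\in\gV$ be the only option of $i$ with a fixed price. Under a rule that is regular for $i$, the probability that $e_0$ survives and $\omega_i<\delta$ is again at most $\delta$. We verify this after the proof of Theorem~\ref{thm:uniform}.

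Third, some restriction on the price distribution is needed. In the market behind \eqref{eq:star}, let there be two suitors. Let each price be uniform on $[1-\alpha,1+\alpha]$ with probability $N^{-1/2}$, and uniform on $[1+\alpha-\varepsilon,1+\alpha]$ otherwise, where $\varepsilon<\alpha$. With probability tending to one, $p_{(1)}\ge1+\alpha-\varepsilon$ and $p_*\le1$, so that $\omega^*\le\varepsilon/(\alpha-\varepsilon)$. Rare, deep discounts can therefore identify consumption closely.

Fourth, regularity cannot be dropped. Take one man and one woman who would be committed if married. She values only good~1, whose prices are uniform on $[1-\alpha,1+\alpha]$. He values only a second good, whose price is always one. They earn $1$ together and $(1+\varepsilon)/2$ each when single. Write $p$, $p_w$ and $p_m$ for the prices of good~1 in the three options. Whenever $p_w>\max\{p,p_m\}$ and $x=\varepsilon/(p_w-p)$ is affordable, let them marry, buy $x$ for her, and spend the rest on him. Replicating this allocation after a divorce costs exactly $1+\varepsilon$, so it is in the core with transfers. Now \eqref{PM} requires $p_wx_w+p_mx_m\ge p_wx$, which forces $x_w=x$. Hence $\omega_w=0$ on an event whose probability tends to $1/3$ as $\varepsilon\to0$. This couple's purchases track a price that it does not face.

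\section{Stability Indices}\label{sec:indices}

\paragraph{Procedure.}
In the simulations of \citet{freer2025}, the outcome is taken from a survey and does not respond to the simulated prices. The system \eqref{PM} may then have no solution. Following \citet{cherchye2017}, they replace each outside income $y_e$ by $s_ey_e$ with $s_e\in[0,1]$, and maximize $\sum_es_e$ subject to solvability. They report the bounds implied by the adjusted system.

Call a vector of indices \emph{maximal} if the adjusted system is solvable and no index below one can be raised without losing solvability. Every maximizer of $\sum_es_e$, or of any other strictly increasing objective, is maximal.

\begin{thm}\label{thm:collapse}
Fix an outcome, the set $\gV$, and all prices except those of good~1 in the unused options. Draw the latter independently from continuous distributions. With probability one, the following holds for all incomes and every maximal vector of indices. If $s_e<1$, then $\sum_{j\in e}x_j$ has the same value at all solutions of the adjusted system.
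\end{thm}

In particular, a couple's division of good~1 is reported as a point as soon as one spouse has an index below one for staying single or for marrying a single. The sizes of the price variation and of the violation are irrelevant.

\paragraph{A One-good Design.}
The next result specializes the simulation design to one good.

\begin{cor}\label{cor:collapse}
Suppose that there is one good, incomes are $y_e=\sum_{j\in e}y_j$, used options have price one, and there are at least $n$ singles of each sex. Let the prices of unused options be independent and uniform on $[1-\alpha,1+\alpha]$. Fix a committed couple. If $\alpha=0$, every division of its consumption is consistent with \eqref{PM}. If $0<\alpha<1$, then with probability at least $1-2^{1-n}$ every maximal vector of indices leaves it a single division.
\end{cor}

In this design, neither the household totals nor the price draws depend on how the couple really divides its consumption. The reported point thus has the same distribution whatever the truth is.

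\paragraph{Summary.}
With uniform prices and a regular rule, Theorem~\ref{thm:uniform} makes nearly exact identification of a committed spouse unlikely. Once the data violate the model, Theorem~\ref{thm:collapse} shows that the adjustment itself creates exact restrictions. \citet{freer2025} report indices below one in the scenarios where they find tight bounds for committed couples, so this mechanism is active there. We have not rerun their simulations and do not claim that it accounts for all of the tightening they observe.

\section{Conclusion}\label{sec:conclusion}

Price variation is necessary for path monotonicity to restrict the consumption of committed couples. We showed that independent variation falls well short of being sufficient when outcomes are regular. Uniform prices leave a relative width that does not vanish in large markets, and identically distributed log-concave prices allow at best a logarithmic rate. Both limits are attained. The results do not cover correlated prices or incomes that move with prices, and they do not hold for every selection from the core. For applied work, Theorem~\ref{thm:collapse} means that the width of the bounds after a minimal adjustment should not, by itself, be read as a measure of identifying power.

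\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:regular}}

\begin{proof}
\textbf{Part (i).} Let the rule select a matching that maximizes the sum of $S_e(p_e)$ over its options, breaking ties by a fixed order. Let each household buy the bundle that attains $S_e(p_e)$. By assignment duality \citep{shapley1971}, there are utilities $v_j$ with $\sum_{j\in e}v_j\ge S_e(p_e)$ for all options and with equality for the used ones. By transferability they are attainable. They define a pairwise stable allocation, so \eqref{PM} is solvable. Raising unused prices leaves the value of the selected matching unchanged and weakly lowers all other values. Hence the rule is regular.

Conversely, the utilities of any pairwise stable allocation satisfy $\sum_{j\in e}v_j\ge S_e(p_e)$ for all $e$, since otherwise $e$ would block. Equality must then hold for the used options. So the matching maximizes the total value, and each household buys the bundle specified above. Finally, any two matchings differ in some option $e$, and the difference between their values is strictly monotone in $p_e$. Ties therefore have probability zero.

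\medskip\noindent
\textbf{Part (ii).} Say that $i$ is a woman, and fix the prices of the options that do not contain her. We find utilities for everyone else that can be delivered whichever man she takes. This is the idea of a secretive agent in fair division \citep{asada2018,frick2019}, which we derive here by replication.

Let $r_j$ be the utility of $j$ when single. Call a pair \emph{tight} if its utilities lie on its frontier. We use the following existence theorem \citep{alkan1990,demange1985}. In any finite market with continuous, strictly decreasing frontiers, there are a matching and utilities $v_j\ge r_j$ such that singles receive $r_j$, couples are tight, and no pair lies strictly below its frontier. To apply it, extend each frontier beyond the axes with slope $-1$. No couple uses the extensions, because $r_j\ge0$.

\emph{Step 1.} Put $k=|M|+1$. Apply the theorem to a market with $k$ copies of each woman other than $i$ and $k-1$ copies of each man. Copies of one person receive the same utility. Otherwise the better-off copy would be married, and his or her spouse would block with the worse-off copy. This defines $v_j$ for all $j\ne i$. Call $j$ \emph{active} if $v_j>r_j$. All copies of an active person are married in tight pairs.

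\emph{Step 2.} Let $T(A)$ be the set of people other than $i$ who form a tight pair with some member of $A$. For a non-empty set $A$ of active women, counting copies gives $k|A|\le(k-1)|T(A)|$. Hence $|T(A)|\ge|A|+1$. For a set $B$ of active men it gives $(k-1)|B|\le k|T(B)|$. Hence $|T(B)|\ge|B|$, because $|B|<k$.

Now remove any one man, or nobody. By Hall's theorem, one matching of the remaining tight pairs covers the active women, and another covers the remaining active men. In a bipartite graph, a single matching then covers both sets \citep{mendelsohn1958}. The people it leaves single have $v_j=r_j$. For each possible removal, fix such a matching and bundles that deliver $v$.

\emph{Step 3.} For $e=\{m,i\}$, let $g_e(p_e)$ be the highest utility that $i$ can obtain in $e$ while $m$ receives $v_m$, or $-\infty$ if this is infeasible. For $e=\{i\}$, let it be her utility when single. Each $g_e$ is non-increasing. Give $i$ the option with the highest $g_e(p_e)$, breaking ties by a fixed order. Choose a bundle that attains it and depends on her prices only through $p_e$. Complete the allocation as in Step~2.

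No option without $i$ blocks, by Step~1. No option with $i$ blocks, by her choice. Raising the prices of her unused options changes neither her choice nor any bundle, so the rule is regular for $i$. All selections above are from non-empty compact sets defined by Borel conditions on prices, so they can be made measurably.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:uniform} and \ref{thm:log}}

We start with two lemmas. Fix an individual $i$, a price $p_0>0$ and $\delta\in(0,1)$. Write $z_+=\max\{z,0\}$ and define
\[
c(s)=s-\delta\,(s-p_0)_+ .
\]
This is an increasing bijection of $(0,\infty)$ with $c(s)\le s$. Lemma~\ref{lem:move} shows that the bounds are wide if the outcome survives the price cut $c$. Lemma~\ref{lem:isolate} bounds the probability that it does.

\begin{lemma}\label{lem:move}
Fix prices $p$ and an outcome in which $i$ is committed. Suppose that $p_e\ge p_0$ for every unused option containing $\sigma(i)$. Obtain $p'$ from $p$ by applying $c$ to the prices of the unused options containing $i$. If \eqref{PM} is solvable at $p'$, then $\omega_i\ge\delta$ at $p$.
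\end{lemma}

\begin{proof}
Let $(x,q,t)$ solve \eqref{PM} at $p'$. Since $p\ge p'$ and $x\ge0$, it also solves \eqref{PM} at $p$. Thus $x_i\le U_i$. Put $d=\delta x_i$ and
\[
\hat x_i=x_i-d,\qquad\hat x_{\sigma(i)}=x_{\sigma(i)}+d,\qquad\hat t_i=t_i-p_0d,\qquad\hat t_{\sigma(i)}=t_{\sigma(i)}+p_0d,
\]
leaving the other unknowns unchanged. The first two lines of \eqref{PM} still hold, because $i$ is committed.

For an unused option $e$, compare the slack $a_e-\sum_{j\in e}t_j$ of the new point at $p$ with that of the old point at $p'$. No unused option contains both spouses. If $e$ contains neither, the slack is unchanged. If it contains $\sigma(i)$, the slack changes by $(p_e-p_0)d\ge0$. If it contains $i$, the slack changes by
\[
\delta\,(p_e-p_0)_+\sum_{j\in e}x_j-(p_e-p_0)\,\delta x_i\ \ge\ 0 .
\]
So the new point solves \eqref{PM} at $p$, and $L_i\le(1-\delta)x_i\le(1-\delta)U_i$.
\end{proof}

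\begin{lemma}\label{lem:isolate}
Let the rule be regular for $i$, and let $\rho>0$. Suppose that $F_e(c(s))\ge\rho F_e(s)$ for all $s>0$ and all options $e\ni i$. Fix the prices of the options that do not contain $i$. Then, with probability at least $\rho$, the outcome is unchanged when $c$ is applied to the prices of all unused options containing $i$.
\end{lemma}

\begin{proof}
The hypothesis, the continuity of $c$ and $c(s)\le s$ imply that $c$ maps $I_e$ into itself for $e\ni i$. In this proof $p$ lists only the prices of the options containing $i$, and $c$ acts coordinate by coordinate. Let $J(p)$ be the used option containing $i$. For each $e\ni i$, define the event
\[
R_e=\{J(p_e,c(p_{-e}))=e\}.
\]
On $R_e$, moving from $(p_e,c(p_{-e}))$ to $p$ raises only unused prices. By regularity the two outcomes coincide. Hence $J(p)=e$ on $R_e$, the events $R_e$ are disjoint, and each implies the conclusion of the lemma.

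Fix $p_{-e}$ and let $D=\{s\in I_e:J(s,c(p_{-e}))=e\}$. This set is an initial segment of $I_e$: if $e$ is unused at some price, regularity keeps it unused at every higher price. If $D$ is non-empty with finite supremum $b$, then
\[
\Pr(p_e\in D)=F_e(b)\ge\rho\,F_e(c^{-1}(b))=\rho\,\Pr(c(p_e)\in D).
\]
If $D$ is empty or unbounded, the inequality between the outer terms is trivial. Integrating over $p_{-e}$ gives $\Pr(R_e)\ge\rho\Pr(J(c(p))=e)$. Summing over $e\ni i$ gives $\Pr(\bigcup_eR_e)\ge\rho$.
\end{proof}

The unused options of $i$'s spouse do not contain $i$. Also, an outcome selected at $p'$ makes \eqref{PM} solvable at $p'$. Under the hypotheses of Lemma~\ref{lem:isolate}, the two lemmas therefore give
\begin{equation}\label{eq:master}
\Pr(i\text{ is committed and }\omega_i<\delta)\le1-\rho\,\Pr(p_e\ge p_0\text{ for all }e\not\ni i).
\end{equation}
The condition on $F_e$ is trivial for $s\le p_0$ when $\rho\le1$. For $s>p_0$ we have $c(s)=(1-\delta)s+\delta p_0$.

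\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Concavity gives $F_e(c(s))\ge(1-\delta)F_e(s)$, and all prices are at least $p_0$. Apply \eqref{eq:master} with $\rho=1-\delta$.
\end{proof}

For the second remark in Section~\ref{sec:limits}, repeat the proof of Lemma~\ref{lem:isolate} with $c$ replaced by the identity in coordinate $e_0$. The inequality for $R_{e_0}$ becomes trivial, so the union of the $R_e$ still has probability at least $1-\delta$. If $e_0$ is used and the union occurs, then $R_{e_0}$ occurs, and Lemma~\ref{lem:move} gives $\omega_i\ge\delta$.

\begin{proof}[Proof of Theorem \ref{thm:log}]
Put $\rho=(\min_eF_e(p_0))^\delta$. If $\rho=0$, then \eqref{eq:log} is trivial. Otherwise log-concavity gives, for $s>p_0$,
\[
F_e(c(s))\ge F_e(s)^{1-\delta}F_e(p_0)^{\delta}\ge\rho F_e(s).
\]
Now \eqref{eq:master} and a union bound give \eqref{eq:log}.

For \eqref{eq:asym}, take $\delta=\tau/\log N$. It suffices to choose $p_0$ such that
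\[
\sum_eF_e(p_0)\to0\qquad\text{and}\qquad\log\min_eF_e(p_0)\ge-(1+o(1))\log N .
\]
In case (i), choose $F_e(p_0)=1/(N\log N)$. In case (ii), let $\nu$ be the standard deviation of $\log p_e$, and let the means lie in $[\lambda,\lambda+\Lambda]$. Put $z=\sqrt{2\log N}$ and $p_0=\exp(\lambda-\nu z)$. With $\Phi$ the standard normal distribution function,
\[
\Phi(-z-\Lambda/\nu)\le F_e(p_0)\le\Phi(-z).
\]
Both requirements follow, because $N\Phi(-z)\le1/(z\sqrt{2\pi})$ and $\log\Phi(-z-\Lambda/\nu)=-(1+o(1))z^2/2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:width}}

\begin{proof}
For a couple $(m,w)$, adding up gives $U_m=\Delta^n-L_w$. Hence $U_m+U_w=\Delta^n+\Delta^s$. If $\Delta^s>0$, then $U_j=\Delta^s/\omega_j$ for both spouses, and so
\[
\frac{\Delta^s}{\Delta^n}=H(\omega_m,\omega_w),\qquad\text{where }H(a,b)=\frac{ab}{a+b-ab}\text{ and }H(0,0)=0.
\]
This also holds if $\Delta^s=0$, since one spouse then has $U_j>0$ and $\omega_j=0$.

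The rest is the standard rearrangement argument for supermodular functions \citep{tchen1980}. The function $H$ is continuous on $[0,1]^2$ and vanishes on the axes. Its mixed derivative is $H_{12}(a,b)=2ab/(a+b-ab)^3\ge0$. For random variables $A$ and $B$ in $[0,1]$, Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\E H(A,B)=\int_0^1\!\!\int_0^1H_{12}(a,b)\Pr(A\ge a,\,B\ge b)\,da\,db .
\end{equation}
Define the law of $(A,B)$ as follows. The probability of a set is the expected number of committed couples with $(\omega_m,\omega_w)$ in that set, divided by $\E[C]$. The quantity to be bounded is then $\E H(A,B)$.

Summing Theorem~\ref{thm:uniform} over men gives $\Pr(A<a)\le|M|a/\E[C]\le a/\mu$. Likewise $\Pr(B<b)\le b/\mu$. With $V$ uniform on $[0,1]$, it follows that
\[
\Pr(A\ge a,\,B\ge b)\ge(1-a/\mu-b/\mu)_+=\Pr(\mu V\ge a,\ \mu(1-V)\ge b).
\]
By \eqref{eq:tonelli}, $\E H(A,B)\ge\E H(\mu V,\mu(1-V))$, which is the stated integral. Its integrand is at least $\mu v(1-v)$, which integrates to $\mu/6$. For $\mu=1$ the integral is $\int_0^1(1-v+v^2)^{-1}dv-1=2\pi/(3\sqrt3)-1$.
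\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\textbf{The market.} There are $h\ge2$ men, the woman $i$, and $n$ other women. Utility equals consumption, so $S_e=y_e/p_e$. Put $\kappa=(1-\alpha)/(1+\alpha)$ and let $0<\eta<\kappa/2$. Each marriage of $i$ has income $1$, each single has income $\eta$, and every other marriage has income $\kappa\eta$.

A marriage without $i$ yields at most $\eta/(1+\alpha)$, which is less than its members obtain in total as singles. A marriage with $i$ yields at least $1/(1+\alpha)>2\eta/(1-\alpha)$. So $i$ always marries, and there is no other marriage.

\medskip\noindent
\textbf{The identified set.} Fix distinct prices, and let $p_{(1)}<p_{(2)}$ be the two lowest among the marriages of $i$. For small $\eta$ she marries at the price $p_{(1)}$, and the couple consumes $X=1/p_{(1)}$. Let $p_*$ be the lowest price among that man's $n+1$ other options. It is the minimum of $n+1$ draws and is independent of her prices.

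A pair of singles has $a_e\ge2\kappa\eta-\kappa\eta>0$, so its inequality always holds. Under commitment, the only free settlement is $t_i=-t_{\sigma(i)}$. Hence $x_i=x\in[0,X]$ is feasible if and only if
\[
G_\eta(x):=\min_{\text{unused }e\ni i}a_e+\min_{\text{unused }e\ni\sigma(i)}a_e\ \ge\ 0 .
\]
As $\eta\to0$, the function $G_\eta$ converges uniformly on $[0,X]$ to
\[
\min\big\{\ell(x),\ p_{\{i\}}x+p_*(X-x)\big\},\qquad\text{where }\ell(x)=(p_{(2)}-p_*)x-(p_{(1)}-p_*)X .
\]
The second entry is bounded away from zero, and $\ell(X)>0$. If $p_*>p_{(1)}$, then $\ell>0$ on $[0,X]$. If $p_*<p_{(1)}$, then $\ell$ is strictly increasing and vanishes at $X(p_{(1)}-p_*)/(p_{(2)}-p_*)$. In both cases $U_i=X$ for small $\eta$, and $\omega_i$ converges to the number $\omega^*$ in \eqref{eq:star}.

Without commitment $t=0$, and the inequality for the runner-up forces $x_i\ge1/p_{(2)}-\eta/(1-\alpha)$. As $U_i\le X$, we get $\limsup_{\eta\to0}\omega_i\le1-p_{(1)}/p_{(2)}$.

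These limits hold almost surely. For each $h$ and $n$, we may thus choose $\eta$ so that both hold up to an error of $1/n$, with probability at least $1-1/n$. Now let $n\to\infty$.

\medskip\noindent
\textbf{Part (i).} Take uniform prices, $p_0=1-\alpha$ and $h=\lfloor\sqrt n\rfloor$. Given $p_{(2)}$, the price $p_{(1)}$ is uniform on $[p_0,p_{(2)}]$. So $(p_{(2)}-p_{(1)})/(p_{(2)}-p_0)$ is uniform on $[0,1]$. Since $h/n\to0$, we have $(p_*-p_0)/(p_{(1)}-p_0)\to0$ in probability. Hence $\omega^*$ converges to the uniform law. Since $h\to\infty$, we also have $p_{(1)}/p_{(2)}\to1$ in probability, which gives the claim without commitment.

\medskip\noindent
\textbf{Part (ii).} Take $h=2$, so that $N=3n+5$. Let $p_e=1+\alpha-2\alpha Z_e/n$, where $Z_e$ is a standard exponential variable conditioned on $Z_e\le n$. The density of $p_e$ is log-linear on $[1-\alpha,1+\alpha]$. The conditioning changes the joint law of the $Z_e$ by at most $N\exp(-n)$ in total variation, so it does not affect the limit.

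Let $Z_1$ and $Z_2$ belong to the two marriages of $i$, and let $Z_*$ correspond to $p_*$. As the maximum of $n+1$ exponentials, $Z_*$ satisfies $Z_*/\log N\to1$ in probability. So, with probability tending to one, $p_*<p_{(1)}$ and
\[
\omega^*=\frac{|Z_1-Z_2|}{Z_*-\min\{Z_1,Z_2\}}.
\]
The numerator is standard exponential, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:collapse}}

\begin{proof}
Write the adjusted system as finitely many inequalities $r\cdot\xi\ge b_r$ in $\xi=(x,q,t)$, with each equation written as two inequalities. Incomes and indices enter only the right-hand sides. The row of an unused option $e$ has the form $r_e=p_e\gamma_e+\beta_e$, where $\gamma_e\cdot\xi=\sum_{j\in e}x_j$ and $\beta_e$ is not random. No other row involves $p_e$.

Fix $e$ and a set $K$ of other rows, and condition on the other prices. If $\gamma_e\notin\spn K$, at most one value of $p_e$ puts $r_e$ in $\spn K$, and this value has probability zero. There are finitely many choices of $e$ and $K$. So, with probability one,
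\begin{equation}\label{eq:generic}
r_e\in\spn K\ \Longrightarrow\ \gamma_e\in\spn K\qquad\text{for all such }e\text{ and }K.
\end{equation}
This event does not depend on incomes or indices.

Suppose that it occurs. Take any incomes, a maximal vector $s$, and an option $e$ with $s_e<1$. Let $K$ consist of the rows, other than that of $e$, that hold with equality at every solution. Averaging finitely many solutions gives a solution $\xi^\circ$ at which all remaining rows, except possibly that of $e$, are strict.

If $r_e\notin\spn K$, there is a vector $\zeta$ orthogonal to $K$ with $r_e\cdot\zeta>0$. For small $\varepsilon>0$, the point $\xi^\circ+\varepsilon\zeta$ is then a solution at which the inequality of $e$ is strict. So $s_e$ could be raised, contradicting maximality. Therefore $r_e\in\spn K$, and \eqref{eq:generic} gives $\gamma_e\in\spn K$. Every row in $K$ is constant on the solution set, and hence so is $\gamma_e\cdot\xi$.
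\end{proof}

\subsection{Proof of Corollary \ref{cor:collapse}}

\begin{proof}
Let $\alpha=0$. Choose any divisions for the committed couples, and put $x_j=y_j$ for everyone else. Then $t_j=x_j-y_j$ satisfies the second line of \eqref{PM}, and every inequality in the third line holds with equality.

Let $\alpha>0$, and call the couple $(m,w)$. With probability at least $1-2\cdot2^{-n}$, there are singles $w'$ and $m'$ such that the options $e=\{m,w'\}$ and $f=\{m',w\}$ both have prices below one. For every division $x_m+x_w=y_m+y_w$, the unadjusted data then give
\[
a_e+a_f=p_e(x_m+y_{w'})+p_f(x_w+y_{m'})-(y_m+y_{w'}+y_w+y_{m'})<0 .
\]
If $s_e=s_f=1$, the adjusted system would require $a_e+a_f\ge t_m+t_w=0$. So one of these two indices is below one. By Theorem~\ref{thm:collapse}, almost surely either $x_m+y_{w'}$ or $x_w+y_{m'}$ is constant over the solutions. Either way, the division is unique.
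\end{proof}

\begin{thebibliography}{99}

\bibitem[Alkan and Gale(1990)]{alkan1990}
Alkan, A. and D. Gale (1990). The core of the matching game. \emph{Games and Economic Behavior} 2, 203--212.

\bibitem[Andrews and Kwon(2024)]{andrews2024}
Andrews, D. W. K. and S. Kwon (2024). Misspecified moment inequality models: Inference and diagnostics. \emph{Review of Economic Studies} 91, 45--76.

\bibitem[Asada et al.(2018)]{asada2018}
Asada, M., F. Frick, V. Pisharody, M. Polevy, D. Stoner, L. H. Tsang, and Z. Wellner (2018). Fair division and generalizations of Sperner- and KKM-type results. \emph{SIAM Journal on Discrete Mathematics} 32, 591--610.

\bibitem[Becker(1973)]{becker1973}
Becker, G. S. (1973). A theory of marriage: Part I. \emph{Journal of Political Economy} 81, 813--846.

\bibitem[Beier and V\"ocking(2006)]{beier2006}
Beier, R. and B. V\"ocking (2006). Typical properties of winners and losers in discrete optimization. \emph{SIAM Journal on Computing} 35, 855--881.

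\bibitem[Bergstrom and Cornes(1983)]{bergstrom1983}
Bergstrom, T. C. and R. C. Cornes (1983). Independence of allocative efficiency from distribution in the theory of public goods. \emph{Econometrica} 51, 1753--1765.

\bibitem[Cherchye et al.(2017)]{cherchye2017}
Cherchye, L., T. Demuynck, B. De Rock, and F. Vermeulen (2017). Household consumption when the marriage is stable. \emph{American Economic Review} 107, 1507--1534.

\bibitem[Chiappori(1988)]{chiappori1988}
Chiappori, P.-A. (1988). Rational household labor supply. \emph{Econometrica} 56, 63--90.

\bibitem[Demange and Gale(1985)]{demange1985}
Demange, G. and D. Gale (1985). The strategy structure of two-sided matching markets. \emph{Econometrica} 53, 873--888.

\bibitem[Freer and Surana(2025)]{freer2025}
Freer, M. and K. Surana (2025). Marital stability with committed couples: A revealed preference analysis. \emph{Games and Economic Behavior} 150, 131--159. arXiv:2110.10781.

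\bibitem[Frick et al.(2019)]{frick2019}
Frick, F., K. Houston-Edwards, and F. Meunier (2019). Achieving rental harmony with a secretive roommate. \emph{American Mathematical Monthly} 126, 18--32.

\bibitem[Hassidim and Romm(2014)]{hassidim2014}
Hassidim, A. and A. Romm (2014). An approximate ``law of one price'' in random assignment games. arXiv:1404.6103.

\bibitem[Kanoria et al.(2018)]{kanoria2018}
Kanoria, Y., D. Saban, and J. Sethuraman (2018). Convergence of the core in assignment markets. \emph{Operations Research} 66, 620--636.

\bibitem[Mendelsohn and Dulmage(1958)]{mendelsohn1958}
Mendelsohn, N. S. and A. L. Dulmage (1958). Some generalizations of the problem of distinct representatives. \emph{Canadian Journal of Mathematics} 10, 230--241.

\bibitem[Mulmuley et al.(1987)]{mulmuley1987}
Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. \emph{Combinatorica} 7, 105--113.

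\bibitem[Shapley and Shubik(1971)]{shapley1971}
Shapley, L. S. and M. Shubik (1971). The assignment game I: The core. \emph{International Journal of Game Theory} 1, 111--130.

\bibitem[Ta-Shma(2015)]{tashma2015}
Ta-Shma, N. (2015). A simple proof of the isolation lemma. \emph{Electronic Colloquium on Computational Complexity}, TR15-080.

\bibitem[Tchen(1980)]{tchen1980}
Tchen, A. H. (1980). Inequalities for distributions with given marginals. \emph{Annals of Probability} 8, 814--827.

\end{thebibliography}

\end{document}
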